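\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}

\title{Limited-Precision Stochastic Rounding at Typical Arguments:\\
An Asymptotic Error Analysis of Horner's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
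\maketitle

\begin{abstract}
Stochastic rounding (SR) makes the error of many long computations grow like the square root of their length, but an implementation with only $r$ random bits per operation is biased. For Horner's algorithm in degree $n$ and precision $p$, El Arar, Fasi, Filip, and Mikaitis [arXiv:2603.24161] obtain an error bound proportional to $\sqrt n\,u_p+n\,u_{p+r}$, where $u_k=2^{1-k}$, and recommend $r\approx(\log_2n)/2$. We determine what becomes of the linear term at typical arguments. The polynomial is arbitrary, the argument is uniform on the floating-point numbers of a binade, the exponent range is unbounded, and $p\ge C\ln^3n$. For any fixed failure probability and every $r\ge1$, the error equals an explicit drift up to $\OO(\sqrt n\,u_p+\sqrt{n\ln^3n}\,u_{p+r})\sum_i\abs{a_ix^i}$. For the centred variants of SR in the IEEE P3109 report, the drift vanishes when fused multiply-add is used, so that one random bit per operation gives square-root growth up to a polylogarithmic factor. Without fused multiply-add, the centred variants replace $n\,u_{p+r}$ by $\sqrt{n\min(n,p)}\,u_{p+r}$, and this order is attained. For the truncating variant, the drift can be of order $n\,u_{p+r}$. The absolute constant $C$ is large: the results are asymptotic and do not cover the usual hardware formats.
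\end{abstract}

\section{Introduction}
\label{sec:intro}

The rounding errors of a chain of $n$ floating-point operations can add up to a multiple of $nu$, where $u$ is the unit roundoff~\cite{high02}. Under stochastic rounding~\cite{cfhm22} (SR), each error has mean zero given the earlier ones~\cite{chm21}, and concentration inequalities lead to bounds of order $\sqrt n\,u$. Such bounds are available for Horner's algorithm~\cite{esop22,esop23} and for a large class of sum-product computations~\cite{deps25}.

In limited-precision SR~\cite{effm25}, the exact result is first rounded deterministically to $p+r$ digits, and $r$ random bits then take it to the working precision $p$. The first step introduces a bias. El Arar, Fasi, Filip, and Mikaitis~\cite{effm26h} proved that the error of Horner's algorithm then has a bound proportional to
\[
 \sqrt n\,u_p+n\,u_{p+r},\qquad u_k:=2^{1-k}.
\]
The two terms balance at $r\approx(\log_2n)/2$. For fixed $r$, the bound is linear in $n$.

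The analysis in~\cite{effm26h} is written for a first step that truncates. If that step rounds to nearest, we call the variant \emph{centred}; the existing analysis then gains only a factor of two in the bias~\cite{effm25}. Fitzgibbon and Felix~\cite{fife25} showed that a centred rounding is unbiased on average when its operand is uniform between two floating-point numbers, whereas truncation loses $2^{-r-1}$ units in the last place. Their result concerns one rounding, as does the limit law for the error of a random operand in~\cite{cdrs21}. The analysis of long computations on random data in~\cite{hima20} assumes that the errors are mean independent. The survey~\cite{effm26s} lists both the minimal number of random bits and the effect of the choice of variant as questions for future work. We know of no earlier bound for Horner's algorithm that is sublinear in $n$ for fixed $r$ without a model for the errors.

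Here we prove such bounds. We fix an arbitrary polynomial and draw the argument uniformly from the floating-point numbers of a binade. We assume an unbounded exponent range and $p\ge C\ln^3n$, for an absolute constant $C$. The degree may therefore grow faster than any power of $p$, although the argument carries only $p-1$ random bits. For a fixed failure probability, and up to the condition number, we obtain the following.
\begin{itemize}
\item For all variants, including the one in~\cite{effm26h}, the error is an explicit drift plus a remainder of order $\sqrt n\,u_p+\sqrt{n\ln^3n}\,u_{p+r}$ (Theorem~\ref{thm:main}).
\item For the centred variants, $n\,u_{p+r}$ improves to $\sqrt{n\min(n,p)}\,u_{p+r}$. With fused multiply-add (FMA), an implementation left for future work in~\cite{effm26h}, it improves to $\sqrt{n\ln^3n}\,u_{p+r}$ (Theorem~\ref{thm:centred}).
\item For large $n$, the order $\sqrt{n\min(n,p)}\,u_{p+r}$ is attained by the centred variants without FMA, and the order $n\,u_{p+r}$ is attained by the truncating variant (Theorem~\ref{thm:lower}).
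\end{itemize}
Some restriction on the argument is unavoidable, because at $x=1$ the linear term occurs for every variant (Remark~\ref{rem:worst}). The restriction on $p$ comes from our proof, whose constant $C$ is far too large for the usual hardware formats.

\section{Stochastic Rounding}
\label{sec:sr}

Let $\FF$ be the set of binary floating-point numbers with $p$ significant digits and unbounded exponent, zero included. For $z\ne0$, put
\[
 \ulp_k(z)=2^{\lfloor\log_2\abs z\rfloor}u_k,\qquad w(z)=\sgn(z)\ulp_{p+r}(z),
\]
so that $u_k\abs z/2<\ulp_k(z)\le u_k\abs z$. Classical SR returns $z$ if $z\in\FF$. Otherwise it returns the random variable $\SR_p(z)$ with mean $z$ whose values are the two neighbours of $z$ in $\FF$.

\begin{definition}[limited-precision stochastic rounding]
Let $r\ge1$. In the \emph{truncating} variant, $\rho:\RR\to\ZZ$ is the floor function and $\mu=-1/2$. In the \emph{centred} variants, $\rho$ rounds to the nearest integer, with ties upward or with ties to even, and $\mu=0$. We set $\SR_{p,r}(0)=0$ and, for $z\neq0$,
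\[
 \SR_{p,r}(z)=\SR_p\bigl(\fl_{p+r}(z)\bigr),\qquad \fl_{p+r}(z)=w(z)\,\rho\bigl(z/w(z)\bigr).
\]
Each rounding uses fresh random bits, independent of the data.
\end{definition}

\begin{remark}
The three choices of $\rho$ give StochasticA, StochasticB, and StochasticC of the IEEE P3109 interim report; see~\cite[Sec.~3]{effm26s} and~\cite{fife25}.
\end{remark}

Every variant commutes with multiplication by $\pm2^k$ and satisfies
\begin{equation}\label{eq:basic}
 \abs{\SR_{p,r}(z)-z}\le u_p\abs z,\qquad \abs{\EE\SR_{p,r}(z)-z}\le u_{p+r}\abs z .
\end{equation}
For $t\in\RR$, let $\mathcal R(t)$ be the random element of $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ with mean $2^{-r}\rho(2^rt)$. If $z>0$ and $s=\ulp_p(z)$, then $\SR_{p,r}(z)=s\,\mathcal R(z/s)$. We write $[t]$ for an integer nearest to $t$, and we use two facts.
\begin{enumerate}
\item[(R1)] For $m\in\ZZ$, the variables $\mathcal R(m+t)$ and $m+\mathcal R(t)$ have the same law.
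\item[(R2)] With a suitable rule for ties, $\mathcal R(t)$ has the law of $[t+U+2^{-r}\mu]$, where $U=\sum_{l=1}^r\pm2^{-l-1}$ has independent fair signs.
\end{enumerate}
The first holds because $2^rm$ is even. For the second, $U+1/2$ is uniform on the points $(j+1/2)2^{-r}$, $0\le j<2^r$. If ties go upward, Hermite's identity gives the mean $2^{-r}\lfloor2^rt+1/2+\mu\rfloor$. If $\mu=0$ and $2^rt+1/2\in\ZZ$, exactly one $j$ produces a tie, and sending it downward lowers the mean by $2^{-r}$. This covers ties to even.

From now on, implied constants are absolute, and ``$n$ large'' means that $n$ exceeds an absolute constant. We write $\ee(t)=\exp(2\pi\mathrm it)$ and $\sinc t=\sin(\pi t)/(\pi t)$. For $n\ge3$ we fix
\begin{equation}\label{eq:param}
 K=2\lceil800\ln n\rceil,\qquad H=n^4,\qquad\varepsilon=n^{-13K}.
\end{equation}

\begin{definition}[resonance]
A \emph{resonance} of a random vector $\omega\in\RR^T$ is a nonzero $j\in\ZZ^T$ with at most $2K$ nonzero entries, each of modulus at most $6H$, such that $\abs{\EE\,\ee(j\cdot\omega)}>\varepsilon$.
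\end{definition}

The next result concerns a quantity that is rounded successively to grids of spacing $h_k$ and random offset $\omega_k$. Independent uniform offsets would make the rounding errors independent. We show that, with one random bit per step, the absence of resonances is enough for concentration. The proof combines the Fourier series of a dithered quantizer~\cite{grst93} with a decomposition that Forbes and Kelley~\cite{foke18} used for branching programs, following the ``bounded independence plus noise'' approach of~\cite{hlv18}.

\begin{lemma}\label{lem:chain}
Let $n$ be large, let $T\le n$, and let $h_1,\dots,h_T\in[1/2,1]$ be constants. Let $X_1,\dots,X_T$ be independent, with $\abs{X_k}\le2$. Suppose that each $X_k$ is a sum of two independent variables, one of which is uniform on $\{\pm1/4\}$. Let $\omega\in\RR^T$ be independent of $(X_k)$ and have no resonance. Let $E_k$ and $\theta_k$ be any random variables with $\abs{\theta_k}<1/n$ and
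\begin{equation}\label{eq:chain}
 E_k=h_k\bigl([\omega_k+E_{k-1}/h_k+X_k+\theta_k]-\omega_k\bigr),\qquad1\le k\le T,
\end{equation}
ties being broken arbitrarily. Put $m=\sum_kh_k\EE X_k$. For all $z\in\RR$ and $t\ge3$, each of the events
\[
 \{E_0\le z,\ E_T>z+m+4t\},\qquad\{E_0\ge z,\ E_T<z+m-4t\}
\]
has probability at most $2\exp(-2t^2/(25n))+n^{-2}$.
\end{lemma}

\begin{proof}
The hypotheses are preserved when $E$, $X$, $\theta$, and $\omega$ change sign, so we treat only the first event.

\emph{Step 1: smoothing.} Let $N_k$ have density $H\sinc^2(Hy)$ and let $V_k$ be uniform on $[-1/2,1/2]$. We take these variables independent of each other and of everything else. Then $\EE\,\ee(bN_k)=\max(0,1-\abs b/H)$. The event $\mathcal N=\{\max_k\abs{N_k}\le1/n\}$ fails with probability at most $2n^2/(\pi^2H)\le n^{-2}/4$. Put $Y_k=X_k+N_k+2/n$ and
\[
 Z_0=z,\qquad Z_k=h_k\bigl([\omega_k+Z_{k-1}/h_k+Y_k]-\omega_k\bigr),\qquad Z^*=z+\sum_{k=1}^Th_k(Y_k+V_k).
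\]
On $\mathcal N$ we have $X_k+\theta_k<Y_k$. Since $a<b$ implies $[a]\le[b]$, induction gives $E_T\le Z_T$ on $\mathcal N\cap\{E_0\le z\}$. Each $h_k(X_k+V_k)$ ranges over an interval of length at most $5$, so Hoeffding's inequality~\cite{hoef63} gives
\[
 \PP(\abs{Z^*-z-m}>2t)\le2\exp(-2t^2/(25n))+n^{-2}/4 .
\]
We shall prove that
\begin{equation}\label{eq:cf}
 \abs{\EE\,\ee(\zeta Z_T)-\EE\,\ee(\zeta Z^*)}\le n^{-3}\qquad\text{for }\abs\zeta\le2H .
\end{equation}
To see that this suffices, let $\chi(y)=2(1-\abs y/(4t))_+-(1-\abs y/(2t))_+$. This function lies between the indicators of $[-2t,2t]$ and $[-4t,4t]$. Its Fourier transform has $L^1$ norm at most $3$, and the set $\abs\zeta>2H$ contributes at most $1/H$ to that norm. Fourier inversion and~\eqref{eq:cf} yield
\[
 \PP(\abs{Z_T-z-m}>4t)\le\PP(\abs{Z^*-z-m}>2t)+3n^{-3}+2n^{-4},
\]
and the lemma follows.

\emph{Step 2: expansion.} Let $\varphi_k(b)=\EE\,\ee(b(Y_k+V_k))$. The summands $V_k$, $\pm1/4$, and $N_k$ ensure that
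\begin{equation}\label{eq:phi}
 \abs{\varphi_k(b)}\le\abs{\sinc b}\,\abs{\cos(\pi b/2)},\qquad\varphi_k(b)=0\ \text{ for }\abs b\ge H .
\end{equation}
For $a\in\RR$, the function $s\mapsto\EE\,\ee(a([s+Y_k]-s))$ has period $1$, and it is continuous because $Y_k$ has a density. Its $j$th Fourier coefficient is
\[
 \int_0^1\EE\,\ee\bigl((a+j)([s+Y_k]-s)\bigr)\,ds=\varphi_k(a+j).
\]
Taking $a=h_k\xi$ and $s=\omega_k+y/h_k$, we obtain the finite sum
\begin{equation}\label{eq:onestep}
 \EE\bigl(\ee(\xi Z_k)\mid\omega,\,Z_{k-1}=y\bigr)=\sum_{j_k\in\ZZ}\varphi_k(h_k\xi+j_k)\,\ee\bigl(j_k\omega_k+(\xi+j_k/h_k)y\bigr).
\end{equation}
Start from $\xi=\zeta$ and apply~\eqref{eq:onestep} for $k=T,T-1,\dots$, but stop expanding a term as soon as $K$ of its indices $j_k$ are nonzero. Let $\mathcal J_0$ be the set of vectors in $\ZZ^T$ with fewer than $K$ nonzero entries. For $i\ge1$, let $\mathcal J_i$ be the set of those with exactly $K$, the first in position $i$. Then
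\begin{equation}\label{eq:expansion}
 \EE\bigl(\ee(\zeta Z_T)\mid\omega\bigr)=F_0(z)+\sum_{i=1}^T\EE\bigl(F_i(Z_{i-1})\mid\omega\bigr),\qquad
 F_i(y)=\sum_{j\in\mathcal J_i}c_j\,\ee(j\cdot\omega+\xi_jy).
\end{equation}
Here $\xi_j=\zeta+\sum_kj_k/h_k$, and $c_j$ is the product of the values of $\varphi_k$ met along the way. Both are deterministic, and $\abs{c_j}\le1$. If $c_j\ne0$, then~\eqref{eq:phi} shows that all frequencies met, $\xi_j$ included, have modulus at most $2H$, and hence that all $\abs{j_k}\le3H$. Each $F_i$ therefore has at most $(1+6Hn)^K\le n^{6K}$ nonzero terms.

\emph{Step 3: the stopped terms have small weight.} We claim that
\begin{equation}\label{eq:decay}
 \sum_{j\in\mathcal J_i}\abs{c_j}^2\le(39/40)^{K/2}\le n^{-20},\qquad1\le i\le T .
\end{equation}
Since $\sum_{j\in\ZZ}\sinc^2(a+j)=1$, we can define a random walk on frequencies, starting at $\zeta$ and running through $k=T,\dots,1$. At frequency $\xi$, it proposes $j_k$ with probability $\sinc^2b$, where $b=h_k\xi+j_k$. It is then killed with probability $\sin^2(\pi b/2)$, and otherwise it moves to $b/h_k$. A move with $j_k\ne0$ is a \emph{jump}. By~\eqref{eq:phi}, the sum in~\eqref{eq:decay} is at most the probability of making $K$ jumps. By the strong Markov property, it is enough to show that from any state the walk makes at most one more jump with probability at least $1/40$.

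For $\abs b\le1/2$ we have $\sinc^2b\ge0.4$, $1-\sinc^2b\le4b^2$, and $\sin^2(\pi b/2)\ge b^2$. Suppose first that $\abs\xi\le1/2$. At each step before the next jump, proposing $j_k\ne0$ is at most ten times as likely as proposing $j_k=0$ and being killed. Thus the walk never jumps again with probability at least $1/11$.

From an arbitrary state with a step remaining, the proposal has $\abs b\le1/2$ with probability at least $0.4$. If then $\abs b\ge1/4$, the walk is killed with probability at least $1/16$. If $\abs b<1/4$, it is killed or moves to a frequency of modulus below $1/2$, where the first case applies. This gives a probability of at least $0.4/16=1/40$, and proves~\eqref{eq:decay}.

\emph{Step 4: averaging over $\omega$.} The term $j=0$ of $F_0(z)$ equals $\EE\,\ee(\zeta Z^*)$. As there is no resonance, the other terms have a total expectation of modulus at most $\varepsilon n^{6K}$. No difference of two vectors occurring in $F_i$ is a resonance either. For $i\ge1$ and every fixed $y$, it follows that
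\[
 \EE\abs{F_i(y)}^2\le n^{-20}+\varepsilon n^{12K}\le2n^{-20},\qquad\EE\abs{F_i'(y)}^2\le2(4\pi H)^2n^{-20}.
\]
The variable $Z_{i-1}$ lies in the interval $J$ of length $n$ centred at $y^*=z+\sum_{k<i}h_kY_k$, and $y^*$ is independent of $\omega$. Conditioning on $y^*$, we find
\[
 \EE\abs{F_i(Z_{i-1})}\le\EE\Bigl(\abs{F_i(y^*)}+\int_J\abs{F_i'(y)}\,dy\Bigr)\le\sqrt2\,(1+4\pi Hn)\,n^{-10}=\OO(n^{-5}).
\]
Summing over $i$ in~\eqref{eq:expansion} proves~\eqref{eq:cf} for large $n$.
\end{proof}

\section{Horner's algorithm}
\label{sec:horner}

Let $P(x)=\sum_{i=0}^na_ix^i$ be a nonzero polynomial with $a_i\in\FF$, and put
\[
 P_i(x)=\sum_{k=i}^na_kx^{k-i},\qquad S(x)=\sum_{i=0}^n\abs{a_ix^i},\qquad\kappa(P)=\frac{S(x)}{\abs{P(x)}} .
\]
Horner's algorithm computes approximations $y_i$ to $P_i(x)$. It starts from $y_n=a_n$, performs one of the steps
\begin{align*}
 y_i&=\SR_{p,r}\bigl(\SR_{p,r}(xy_{i+1})+a_i\bigr)&&\text{(without FMA)},\\
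 y_i&=\SR_{p,r}(xy_{i+1}+a_i)&&\text{(with FMA)}
\end{align*}
for $i=n-1,\dots,0$, and returns $\widehat P(x)=y_0$. Write $\gamma_k(u)=(1+u)^k-1$. For the truncating variant without FMA, \cite[Thm.~1]{effm26h} states that, for each $x$ and with probability at least $1-\lambda$,
\begin{equation}\label{eq:source}
 \frac{\abs{\widehat P(x)-P(x)}}{\abs{P(x)}}\le\kappa(P)\Bigl(\sqrt{u_p\gamma_{4n}(u_p)\ln(2/\lambda)}+\gamma_{2n}(u_p+u_{p+r})-\gamma_{2n}(u_p)\Bigr).
\end{equation}

We will compare the error with the \emph{drift}
\begin{equation}\label{eq:drift}
 D(x)=\sum_{i=0}^{n-1}d_ix^i,\qquad
 d_i=\begin{cases}\mu w_i+w_i\,\rho(a_i/w_i)-a_i&\text{without FMA},\\ \mu w_i&\text{with FMA},\end{cases}
\end{equation}
where $w_i=w(P_i(x))$, and $d_i=0$ if $P_i(x)=0$. The drift does not depend on the random bits. The term $\mu w_i$ is the bias of one rounding with a uniformly distributed operand~\cite{fife25}. The remaining term is the error made in rounding $a_i$ to a multiple of $w_i$. In all cases $\abs{d_i}\le2u_{p+r}\abs{P_i(x)}$.

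A \emph{binade} is a set $\{x\in\FF:1\le x/\beta<2\}$ with $\beta=\pm2^k$, $k\in\ZZ$. Replacing $x$ by $x/\beta$ and $a_i$ by $a_i\beta^i$ changes neither the values of $P$, $S$, and $D$ nor the law of $\widehat P$. We may therefore work in $[1,2)$. Let $\Delta$ be the largest power of two not exceeding $\varepsilon^4$, and cut $[1,2)$ into half-open \emph{cells} of length $\Delta$. For $x,x'$ in the same cell,
\begin{equation}\label{eq:cell}
 \abs{(x/x')^i-1}\le2n\Delta,\qquad0\le i\le n .
\end{equation}
By~\eqref{eq:param}, $K\ln(1/\Delta)=\OO(\ln^3n)$. For a suitable $C$, the hypothesis $p\ge C\ln^3n$ thus implies
\begin{equation}\label{eq:prec}
 u_p\le\Delta^{160K}.
\end{equation}

We need two more lemmas. The first says that at most arguments only a short range of degrees matters. It is a simple form of the Wiman--Valiron argument on the maximal term of a power series~\cite{haym74}.

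\begin{lemma}\label{lem:window}
Let $\Lambda\ge1$, $0<\lambda<1$, and $W=18\sqrt{n\Lambda/\lambda}$. For all but a fraction $\lambda/4$ of the cells $I$, there is an integer $0\le T\le n$ such that
\[
 \abs{a_i}x^i\le2e^{-\Lambda}S(x)\qquad\text{for all }x\in I\text{ and all }i\notin[T,T+W].
\]
\end{lemma}

\begin{proof}
Let $\nu(s)$ be the largest index that maximizes $\abs{a_i}e^{is}$. This function is nondecreasing, with values in $[0,n]$. Put $\delta=\sqrt{\lambda\Lambda/n}$ and $\nu_\pm=\nu(s\pm\delta)$. Then $\int_\RR(\nu_+-\nu_-)\,ds\le2\delta n$. By Markov's inequality, $\nu_+-\nu_-\le16\delta n/\lambda$ for all $x=e^s\in[1,2)$ outside a set of measure at most $\lambda/4$. All but a fraction $\lambda/4$ of the cells contain such a point $x$.

Comparing the $i$th term with the maximal terms at $s-\delta$ and $s+\delta$ gives
\[
 \abs{a_i}x^i\le e^{-\delta(\nu_--i)}S(x),\qquad\abs{a_i}x^i\le e^{-\delta(i-\nu_+)}S(x).
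\]
Hence $\abs{a_i}x^i\le e^{-\Lambda}S(x)$ for $i$ outside $[\nu_--\Lambda/\delta,\nu_++\Lambda/\delta]$, an interval of length at most $W$. We take $T=\max(0,\lceil\nu_--\Lambda/\delta\rceil)$ and use~\eqref{eq:cell} to pass to the whole cell.
\end{proof}

For $i<T$, the value $P_i(x)$ is very close to $x^{-i}P(x)$. The second lemma shows that such a family has few resonances, whatever the common factor may be. It relies on two classical estimates.
\begin{itemize}
\item \emph{Van der Corput's test}~\cite[Thm.~2.2]{grko91}. If a real $C^2$ function $F$ satisfies $0<\vartheta\le\abs{F''}\le3\vartheta$ on an interval of length $N\ge1$, then the sum of $\ee(F(k))$ over the integers $k$ of the interval is $\OO(N\vartheta^{1/2}+\vartheta^{-1/2})$.
\item \emph{Remez's inequality}~\cite[Sec.~5.1]{boer95}. If $q$ is a real polynomial of degree at most $\ell$ and $A$ is a subset of positive measure of an interval $I$, then $\sup_I\abs q\le(4\abs I/\abs A)^\ell\sup_A\abs q$.
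\end{itemize}

\begin{lemma}\label{lem:resonance}
Let $n$ be large, assume~\eqref{eq:prec}, and let $I$ be a cell. Let $T\le n$, and let $g_0,\dots,g_{T-1}$ be real polynomials such that, on $I$,
\[
 \abs{g_i^{(l)}(x)}\le8n^{l+1}\quad(l\ge0),\qquad\abs{g_i(x)-c_ix^{-i}\phi(x)}\le n^3\Delta^{11K},
\]
for constants $c_i$ and a function $\phi$ with $c_ix^{-i}\ge1/2$ and $\phi(x)\ge1/2$ on $I$. Let $x$ be uniform on $I\cap\FF$, and put $\omega_i=g_i(x)/u_p$. Then one can delete at most two indices so that no resonance of $\omega$ is supported in a run of consecutive remaining indices.
\end{lemma}

\begin{proof}
Write $u=u_p$. Let $j$ be a resonance and $G=\sum_ij_ig_i$, so that $\abs{G^{(l)}}\le n^{l+7}$ on $I$. We first show that
\begin{equation}\label{eq:flat}
 \sup_I\abs{G''}\le\Delta^{10K}.
\end{equation}
Cut $I$ into equal dyadic blocks with length in $[u^{1/4},2u^{1/4})$. Each contains $N\ge u^{-3/4}$ floating-point numbers, and $G''$ varies on it by at most $2n^{10}u^{1/4}\le u^{1/8}/2$. Suppose that $\abs{G''}\ge u^{1/8}$ somewhere on a block with left endpoint $x'$. Van der Corput's test then applies to $F(k)=G(x'+ku)/u$, with $u^{9/8}/2\le\vartheta\le n^9u$. The mean of $\ee(G(x)/u)$ on the block is $\OO(n^{9/2}u^{1/2}+u^{3/16})$, so its modulus is at most $\varepsilon/2$. Since $j$ is a resonance, the blocks on which $\abs{G''}<u^{1/8}$ throughout must fill a fraction at least $\varepsilon/2$ of $I$.

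Put $\ell=20K$, so that $u^{1/8}\le\Delta^\ell$. By Taylor's theorem, $G''$ is within $n^{\ell+9}\Delta^\ell\le(n^2\Delta)^\ell$ of a polynomial of degree less than $\ell$ on $I$. Remez's inequality for that polynomial gives
\[
 \sup_I\abs{G''}\le2(8/\varepsilon)^\ell(n^2\Delta)^\ell+(n^2\Delta)^\ell\le(24n^2\Delta/\varepsilon)^\ell\le\Delta^{\ell/2},
\]
because $\Delta\le\varepsilon^4$. This is~\eqref{eq:flat}.

Next, suppose that three resonances have pairwise disjoint supports, and let $G_1,G_2,G_3$ be the associated polynomials. Let $x_1$ be the left endpoint of $I$. There are real $\beta_1,\beta_2,\beta_3$ with $\max_k\abs{\beta_k}=1$ such that $G=\sum_k\beta_kG_k$ satisfies $G(x_1)=G'(x_1)=0$. By~\eqref{eq:flat}, $\abs G\le\frac32\Delta^{10K+2}$ on $I$. Replace each $g_i$ in $G$ by $c_ix^{-i}\phi(x)$ and divide by $\phi$. The result is a function
\[
 Q(x)=\sum_{i\in A}b_i(x_1/x)^i,\qquad\abs A\le6K,\qquad\max_{i\in A}\abs{b_i}\ge1/2,
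\]
and $\abs Q\le3\Delta^{10K+2}+12n^8\Delta^{11K}\le\Delta^{10K}$ on $I$.

An argument of Tur\'an type~\cite[Ch.~5]{mont94} rules this out. Put $q=1+\Delta/(24K)$ and $z_i=q^{-i}$. The $z_i$ lie in $[1/2,1]$ and are at least $(q-1)/2$ apart. The points $x_1q^l$ with $0\le l<6K$ lie in $I$. For $i\in A$, write $\prod_{k\in A\setminus\{i\}}(z-z_k)=\sum_l\pi_lz^l$. Then $\sum_l\abs{\pi_l}\le2^{6K}$ and
\[
 b_i\prod_{k\in A\setminus\{i\}}(z_i-z_k)=\sum_l\pi_lQ(x_1q^l).
\]
Hence $1/2\le(96K/\Delta)^{6K}\Delta^{10K}$, which is false because $\Delta\le n^{-52K}$.

If there is no resonance, nothing needs to be deleted. Otherwise, let $i_1$ be the least index at which the support of a resonance ends. Let $i_2$ be the least such index among the resonances supported above $i_1$, if there are any. No resonance is supported below $i_1$ or strictly between $i_1$ and $i_2$. None is supported above $i_2$, as that would give three disjoint supports. We delete $i_1$ and, if it is defined, $i_2$.
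\end{proof}

We can now determine the error of Horner's algorithm up to terms of square-root size.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge3$, $p\ge C\ln^3n$, $r\ge1$, and $0<\lambda<1$. Fix a polynomial $P$ of degree at most $n$ with coefficients in $\FF$, and let $x$ be uniform on a binade. For every variant of $\SR_{p,r}$, with or without FMA,
\begin{equation}\label{eq:main}
 \abs{\widehat P(x)-P(x)-D(x)}\le C\,S(x)\Bigl(\sqrt{n\ln(2/\lambda)}\;u_p+\sqrt{n\ln^3(n)/\lambda}\;u_{p+r}\Bigr)
\end{equation}
with probability at least $1-\lambda$ over $x$ and the random bits.
\end{theorem}

\begin{proof}
Write $u=u_p$, $v=u_{p+r}$, $L=\ln(2/\lambda)$, and $S=S(x)$. We may assume that $x\in[1,2)$ and that~\eqref{eq:prec} holds.

\emph{Step 1: a bound for every argument.} By~\eqref{eq:basic} and the deterministic analysis in~\cite[Sec.~5.1]{high02}, each quantity formed in step $i$, before or after rounding, differs from its exact counterpart $xP_{i+1}(x)$ or $P_i(x)$ by at most
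\begin{equation}\label{eq:det}
 \gamma_{2n}(u)\,x^{-i}S\le3nu\,x^{-i}S .
\end{equation}
These quantities are thus at most $x^{-i}\tau_i$ in modulus, where
\[
 \tau_i=x^i\abs{P_i(x)}+x^{i+1}\abs{P_{i+1}(x)}+S/n\le3S .
\]
Let $\eta_i=y_i-xy_{i+1}-a_i$, so that $x^k(y_k-P_k(x))=\sum_{i=k}^{n-1}\eta_ix^i$. By~\eqref{eq:basic}, $\abs{\eta_i}x^i\le2u\tau_i$, and the mean of $\eta_ix^i$ given $x$ and the earlier steps is at most $2v\tau_i$ in modulus. Also $\abs{d_i}x^i\le2v\tau_i$. For fixed $x$ and $k$, the Azuma--Hoeffding inequality gives, with probability at least $1-\lambda/4$,
\begin{equation}\label{eq:azuma}
 x^k\abs{y_k-P_k(x)}+\sum_{i=k}^{n-1}\abs{d_i}x^i\le\OO\bigl(uS\sqrt{nL}\bigr)+4v\sum_{i=k}^{n-1}\tau_i .
\end{equation}
This separation of a martingale from the bias is the method of~\cite{effm25,effm26h}. With $k=0$, it proves~\eqref{eq:main} if $n$ is bounded or $\lambda\le1/n$. From now on, $n$ is large and $\lambda>1/n$.

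\emph{Step 2: choice of a cell.} Apply Lemma~\ref{lem:window} with $e^{-\Lambda}=\Delta^{11K}$, so that $W=\OO(\sqrt{n\ln^3(n)/\lambda})$. Let $\lVert\cdot\rVert$ denote the distance to the nearest integer. The points $x_0\in[1,2)$ that violate
\begin{equation}\label{eq:dioph}
 \lVert k\log_2x_0\rVert>2n^{-3}\qquad\text{for all }1\le k\le n
\end{equation}
form a set of measure at most $8n^{-2}$. Except with probability $\lambda/4+8n^{-2}$, the cell $I$ of $x$ therefore has an index $T$ as in Lemma~\ref{lem:window} and contains a real point $x_0$ satisfying~\eqref{eq:dioph}. We fix such $I$, $T$, and $x_0$, and condition on $x\in I$. Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:tail}
 \sum_{i=T}^{n-1}\tau_i=\OO(WS),\qquad\abs{x^iP_i(x)-P(x)}\le2n\Delta^{11K}S\quad(0\le i\le T).
\end{equation}
By~\eqref{eq:cell}, both $\abs{P(x)-P(x_0)}$ and $\abs{S(x)-S(x_0)}$ are at most $2n\Delta S(x_0)$. If $\abs{P(x_0)}\le S(x_0)/n$, then $\tau_i=\OO(S/n)$ for $i<T$, and~\eqref{eq:azuma} with $k=0$ gives~\eqref{eq:main}. Changing the sign of $P$ if necessary, we may thus assume that $P(x_0)>S(x_0)/n$.

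\emph{Step 3: the last $T$ steps form a rounding chain.} For $0\le i\le T$, define
\[
 s_i=\ulp_p\bigl(P(x_0)x_0^{-i}\bigr),\quad h_i=\frac{s_ix_0^i}{uP(x_0)},\quad\omega_i=\frac{P_i(x)}{s_i},\quad
 E_i=\frac{x_0^i\,(y_i-P_i(x))}{uP(x_0)}=h_i\Bigl(\frac{y_i}{s_i}-\omega_i\Bigr).
\]
The numbers $s_i$ and $h_i\in(1/2,1]$ are constants, and $\abs{E_i}\le12n^2$ by~\eqref{eq:det}.

On $I$ we have $ux^{-i}S/s_i\le8n$ and $\abs{P_i^{(l)}(x)}\le n^lx^{-i}S$. Together with~\eqref{eq:tail}, this shows that Lemma~\ref{lem:resonance} applies with
\[
 g_i=uP_i/s_i,\qquad c_i=uP(x_0)/s_i,\qquad\phi=P/P(x_0).
\]
Call an index $i<T$ \emph{special} if that lemma deletes it or if $\lVert\log_2(P(x_0)x_0^{-i})\rVert\le n^{-3}$. Call the other indices $i<T$ \emph{regular}. By~\eqref{eq:dioph}, at most one index meets the second condition. There are thus at most three special indices, and the regular ones form at most four runs.

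Let $i$ be regular. By~\eqref{eq:det} and~\eqref{eq:tail}, the value $P_i(x)$ and all quantities formed in step $i$ equal $P(x_0)x_0^{-i}(1+\OO(n^2\Delta))$. They are therefore positive, their unit in the last place is $s_i$, and $w_i=2^{-r}s_i$. Realize the multiplication or the FMA by (R2), and the separate addition, if there is one, by (R1). We obtain
\[
 \frac{y_i}{s_i}=\Bigl[\frac{xy_{i+1}+a_i}{s_i}+X_i\Bigr],\qquad
 X_i=\begin{cases}U_i+2^{-r}\mu+\mathcal R(a_i/s_i)-a_i/s_i&\text{without FMA},\\ U_i+2^{-r}\mu&\text{with FMA},\end{cases}
\]
where the variables $U_i$ and $\mathcal R(a_i/s_i)$ are independent of each other and of $x$. We have $\abs{X_i}\le2$ and $\EE X_i=d_i/s_i$, and $U_i$ contains an independent summand $\pm1/4$. In terms of the $E_i$,
\[
 E_i=h_i\bigl([\omega_i+E_{i+1}/h_i+X_i+\theta_i]-\omega_i\bigr),\qquad\theta_i=(x/x_0-1)E_{i+1}/h_i ,
\]
and $\abs{\theta_i}\le24n^2\Delta<1/n$. This is~\eqref{eq:chain} with the indices reversed, so Lemma~\ref{lem:chain} applies on each run of regular indices.

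At a special index, $\tau_i=\OO(P(x_0))$, and so
\[
 E_i=\frac{x}{x_0}E_{i+1}+\frac{x_0^i\eta_i}{uP(x_0)}=E_{i+1}+\OO(1).
\]

\emph{Step 4: conclusion.} By~\eqref{eq:azuma} with $k=T$ and~\eqref{eq:tail}, there is a number $z_0$, independent of $x\in I$, such that $\abs{E_T}\le z_0$ except with probability $\lambda/4$, and
\[
 uP(x_0)z_0=\OO\bigl(S(x_0)(u\sqrt{nL}+vW)\bigr).
\]
Put $t=5\sqrt{n\ln(64/\lambda)/2}$ and follow the indices downward from $T$, keeping a deterministic interval that contains $E_i$. A special index widens the interval by $\OO(1)$. On a run, apply Lemma~\ref{lem:chain} once at each endpoint of the current interval. This shifts the interval by the sum of $h_i\EE X_i$ over the run and widens it by $4t$ on each side. There are at most eight applications, with total failure probability at most $\lambda/4+8n^{-2}$.

Now $uP(x_0)E_0=\widehat P(x)-P(x)$ and $uP(x_0)h_i\EE X_i=d_ix_0^i$. Since $P(x_0)\le S(x_0)\le2S$, we conclude that
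\[
 \Bigl|\widehat P(x)-P(x)-\sum_{i\text{ regular}}d_ix_0^i\Bigr|=\OO\bigl(S(u\sqrt{nL}+vW)\bigr).
\]
The sum differs from $D(x)$ by $\OO(vWS)$, by~\eqref{eq:cell}, \eqref{eq:tail}, and the bound $\abs{d_i}x^i\le2v\tau_i$. The total failure probability is at most $3\lambda/4+16n^{-2}\le\lambda$.
\end{proof}

\begin{remark}
Dividing~\eqref{eq:main} by $\abs{P(x)}$, when this is nonzero, turns $S(x)$ into the factor $\kappa(P)$ of~\eqref{eq:source}. By Markov's inequality, for all but a fraction $\sqrt\lambda$ of the arguments in the binade, \eqref{eq:main} holds with probability at least $1-\sqrt\lambda$ over the random bits alone.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true if $w_i$ in~\eqref{eq:drift} is formed from the computed $y_i$ instead of $P_i(x)$, with $d_i=0$ when $y_i=0$. Indeed, the two choices agree at regular indices, and elsewhere the proof uses only $\abs{d_i}x^i\le2v\tau_i$. The systematic error of the truncating variant can therefore be read from the coefficients, the argument, and the signs and exponents of the computed values.
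\end{remark}

\begin{remark}\label{rem:worst}
Take $x=1$, $a_n=1$, and $a_i=u_{p+r}/4$ for $i<n$. Every variant, with or without FMA, returns $1$, whereas $P(1)=1+nu_{p+r}/4$. The linear term of~\eqref{eq:source} thus cannot be removed from a bound on $\abs{\widehat P(x)-P(x)}$ that holds at all arguments.
\end{remark}

\section{Number of random bits}
\label{sec:bits}

It remains to estimate the drift. We begin with upper bounds for the centred variants.

\begin{theorem}\label{thm:centred}
Under the hypotheses of Theorem~\ref{thm:main}, let $\SR_{p,r}$ be centred. Put $\Gamma=\ln^3n$ with FMA and $\Gamma=\min(n,p)$ without FMA. There is an absolute constant $C'$ such that
\[
 \abs{\widehat P(x)-P(x)}\le C'S(x)\Bigl(\sqrt{n\ln(2/\lambda)}\;u_p+\sqrt{n\Gamma/\lambda}\;u_{p+r}\Bigr)
\]
with probability at least $1-\lambda$ over $x$ and the random bits.
\end{theorem}

\begin{proof}
With FMA, $D=0$. Without FMA, $a_i+d_i$ is a multiple of $w_i$ nearest to $a_i$, unless $P_i(x)=0$. In either case,
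\begin{equation}\label{eq:di}
 \abs{d_i}\le\min\bigl(\abs{a_i},\,u_{p+r}\abs{P_i(x)}\bigr).
\end{equation}
In particular, $\abs{D(x)}\le nu_{p+r}S(x)$. Now apply Lemma~\ref{lem:window} with $\Lambda=2p$, and use the second bound in~\eqref{eq:di} for $i\in[T,T+W]$ and the first for the other indices. Except with probability $\lambda/4$,
\[
 \abs{D(x)}\le\bigl((W+1)u_{p+r}+2ne^{-2p}\bigr)S(x)=\OO\bigl(\sqrt{np/\lambda}\;u_{p+r}+u_p\bigr)S(x).
\]
Since $\ln^3n=\OO(\min(n,p))$, Theorem~\ref{thm:main} with $\lambda/2$ in place of $\lambda$ completes the proof.
\end{proof}

The next result shows that the factor $\min(n,p)$ is needed without FMA, and that truncation keeps its linear term at typical arguments. Both examples have nonnegative coefficients, so $\kappa(P)=1$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C''>0$ with the following property. Let $n\ge C''$, $p\ge C''\ln^3n$, and $r\ge1$, and let $x$ be uniform on $\FF\cap[1,2)$.
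\begin{enumerate}
\item[(a)] For the centred variants without FMA, there is a polynomial $P$ of degree at most $n$, with nonnegative coefficients in $\FF$, such that with probability at least $1/100$
\[
 \frac{\abs{\widehat P(x)-P(x)}}{P(x)}\ge c\sqrt{n\min(n,p)}\;u_{p+r}-C''\sqrt n\,u_p .
\]
\item[(b)] For the truncating variant, with or without FMA, and $P(x)=x^n$, with probability at least $99/100$
\[
 \frac{\abs{\widehat P(x)-P(x)}}{P(x)}\ge c\,n\,u_{p+r}-C''\sqrt n\,u_p .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $v=u_{p+r}$. We bound $\abs D$ from below and apply Theorem~\ref{thm:main} with $\lambda=1/100$. Its term of order $\sqrt{n\ln^3n}\,v$ is absorbed when $C''$ is large. In case (b),
\[
 -D(x)=\frac12\sum_{i=0}^{n-1}x^i\ulp_{p+r}(x^{n-i})\ge\frac{nv}4\,x^n
\]
for every $x$, which proves the claim. In case (a), it suffices to find $P$ such that $\abs{D(x)}/P(x)$ is at least a positive constant times $v\sqrt{n\min(n,p)}$ for a fraction $1/50$ of the arguments.

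\emph{Construction.} Put $b=8\lfloor\min(n,p)/8\rfloor$, $N=\lfloor\sqrt{n/b}\rfloor$, and $B=Nb\ge\sqrt{nb}/2$. Write $\sigma=B\log_2x$. The polynomial contains the \emph{main terms}
\[
 M_m=c_mx^{mB},\qquad c_m=2^{-bm(m-1)/2},\qquad0\le m\le N .
\]
Their degrees are at most $N^2b\le n$, and $M_{m-1}/M_m=2^{b(m-1)-\sigma}$. For $1\le m\le N$, let $A_m$ be the set of multiples of $8$ in $[(m-\frac34)b,\,(m-\frac14)b-1]$. The \emph{minor terms} have the coefficients
\[
 a_{mB-t}=v\,c_m\sum_{q\in A_m}2^{\lfloor qt/B\rfloor-2},\qquad B/2\le t<B .
\]
All other coefficients are zero. Consecutive exponents in the last sum differ by at least $4$, and the sum has at most $b/2+2\le p$ significant digits. Hence all coefficients lie in $\FF$, and
\begin{equation}\label{eq:minor}
 a_{mB-t}\,x^{mB-t}\le v\,M_m2^{((m-1/4)b-\sigma)t/B}\le v\,2^{3b/4}M_m^{1-t/B}M_{m-1}^{t/B}.
\end{equation}

\emph{The drift.} Suppose that $\sigma\in[q,q+1/2]$ for some $m$ and some $q\in A_m$. These arguments fill at most $B$ intervals, of total length at least $(1/32-1/b)\ln2$. For large $C''$, they include a fraction at least $1/50$ of $\FF\cap[1,2)$.

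Every main term other than $M_m$ is at most $2^{-b/4}M_m$. So is every minor term, by~\eqref{eq:minor} and $v\le2^{-b}$. As $2^{-b/4}\le n^{-2}$, we have
\[
 M_m\le x^iP_i(x)\le(1+1/n)M_m\quad(i\le mB),\qquad x^iP_i(x)\le M_m/n\quad(i>mB).
\]
Let $i=mB-t$ with $B/2\le t<B$. Then $P_i(x)/c_m$ lies between $2^{\sigma t/B}$ and $(1+1/n)2^{\sigma t/B}$, so $w_i/(vc_m)$ is $2^{\lfloor qt/B\rfloor}$ or twice that. The fractional part of $a_i/w_i$ therefore lies in $[1/8,4/15]$, and $\rho$ rounds it down. It follows that
\[
 d_ix^i\le-w_ix^i/8\le-vM_m/16
\]
for each of these $B/2$ indices.

We bound the other contributions to $D$ by~\eqref{eq:di}. The indices $i>mB$ contribute at most $vM_m$ in total. A minor term of a block $m'<m$ is at most $vM_{m'}$, by the first inequality in~\eqref{eq:minor}, so these terms also contribute at most $vM_m$ in total. Each main term contributes at most $2vM_m$. For large $b$, we conclude that
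\[
 \abs{D(x)}\ge vM_m(B/32-2N-4)\ge vBM_m/64\ge vB\,P(x)/128 .\qedhere
\]
\end{proof}

\begin{remark}
Fix $\lambda<1/100$, and let $n$, $p$, and $x$ be as in Theorem~\ref{thm:lower}. Suppose that we want the relative error $\OO(\kappa(P)\sqrt n\,u_p)$ of classical SR for every polynomial, with probability at least $1-\lambda$. By~\eqref{eq:azuma} and Theorems~\ref{thm:centred} and~\ref{thm:lower}, the required number of random bits is as follows, up to additive constants.
\begin{center}
\begin{tabular}{lll}
\hline
Variant & Random bits $r$ & Status\\
\hline
truncating, with or without FMA & $\frac12\log_2n$ & necessary and sufficient\\[2pt]
centred, without FMA & $\frac12\log_2\min(n,p)$ & necessary and sufficient\\[2pt]
centred, with FMA & $\frac32\log_2\ln n$ & sufficient\\[2pt]
\hline
\end{tabular}
\end{center}
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We analysed Horner's algorithm under limited-precision SR for an arbitrary polynomial and a uniformly random argument in a binade, assuming an unbounded exponent range and $p\ge C\ln^3n$. In this setting, the term $n\,u_{p+r}$ of~\cite{effm26h} can be replaced by an explicit drift and a remainder of order $\sqrt{n\ln^3n}\,u_{p+r}$. The rule $r\approx(\log_2n)/2$ stays sharp for truncation. For the centred variants it becomes $r\approx(\log_2\min(n,p))/2$, and with FMA a single bit per operation gives square-root growth up to the factor $\ln^{3/2}n$.

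The constants in the proof put the usual hardware formats out of reach, and we report no numerical experiments. We have not determined whether $p\ge C\ln n$ is enough, or whether the logarithmic factor is needed with FMA.

\end{document}
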